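# The Minimax Cost of Selective Unbiasedness in Sparse Vector Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selective Cramér-Rao bound (CRB) of Meir and Routtenberg limits the mean-squared error (MSE) of estimation after a given model selection rule. We study the best performance that is possible when the rule is optimized as well. The unknown vector has $M$ entries, at most $s$ of them nonzero, and is measured linearly in white Gaussian noise. Both $s$ and the noise variance $\sigma^2$ are known, and rules may be randomized. For any dictionary with unit-norm columns, we bound from below the worst-case MSE of every rule followed by a coherent, selective-unbiased estimator. For orthonormal columns we find the asymptotic minimax value. If $s/M$ tends to a limit in $(0,1)$, selection improves on full least squares by a nonvanishing fraction exactly when this limit is below $1/(1+2e^{-3/2})\approx0.691$. If $s/M\to0$, selective unbiasedness raises the minimax MSE by an explicit constant, about $1.025\sigma^2$, per nonzero entry. In the same limit, least squares after the best possible rule raises it by $2\sigma^2$. Thus, removing the selection bias completely can lower the worst-case MSE.

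**Index Terms.** Selective unbiasedness, selective Cramér-Rao bound, estimation after model selection, sparse vector estimation, minimax estimation, randomized thresholding.

## I. Introduction

Many methods for denoising, channel estimation and regression first choose a support set and then estimate the coefficients on it. Both steps use the same data, so the retained coefficients are usually biased. Meir and Routtenberg [1] proposed a framework for this situation. They call an estimator *coherent* if it vanishes off the selected support, and *selective-unbiased* if its retained entries are unbiased given that support. Their selective CRB bounds the MSE of such estimators for a fixed selection rule.

This bound does not tell a designer how costly selective unbiasedness is. Its unbiased version assigns no error to zero entries that are wrongly selected. For an orthonormal dictionary and the rule that retains everything, it is at most $s\sigma^2$ on all $s$-sparse vectors. Hence, optimizing it over rules cannot give more than $s\sigma^2$. On the other hand, ordinary mean-unbiasedness forces a worst-case MSE of $M\sigma^2$ [2], [3], which removes all benefit of sparsity. We locate selective unbiasedness between these values.

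### A. Summary of results

We first derive a finite-sample lower bound that holds for all selection rules and all dictionaries with unit-norm columns (Theorem 1). For orthonormal columns, with randomized rules allowed and $s,\sigma$ known, we then obtain two sharp results.

1. If $s/M\to\varepsilon\in(0,1)$, the bound is asymptotically attained. The limiting minimax MSE per entry is below $\sigma^2$ if and only if $\varepsilon<1/(1+2e^{-3/2})$ (Theorem 2).
2. If $s/M\to0$, the minimax MSE is $s\sigma^2(\rho+\Delta+o(1))$, where $\rho\sim2\log(M/s)$ is explicit and $\Delta$ is given below (Theorem 3).

| Class of estimators | $\Delta$ |
|---|---|
| Unrestricted | $0$ |
| Selective-unbiased, after the best rule | $2\kappa\approx1.025$ |
| Least squares, after the best rule | $2$ |

The middle value is attained by thresholding with a small random perturbation of the threshold, whose distribution we give.

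### B. Related works

Cramér-Rao-type bounds after selection appear in [1], [4] and [5], always for a given rule. Bounds for mean-unbiased sparse estimation are developed in [2], [3].

Conditionally unbiased estimators based on a second sample go back to Cohen and Sackrowitz [6]. Tian and Taylor [7] developed selective inference with added noise, including logistic noise, and [8] reviews the subsequent work. Randomizing the selection is therefore an established idea. Formula (6) below is a Stein-type form of the resulting estimators, and we do not claim it as new. Our contribution is the optimization over all rules, with matching lower bounds.

Without an unbiasedness constraint, the leading term $2s\sigma^2\log(M/s)$ is classical [9], [10]. Johnstone [11] refined it for nonnegative entries, and Han [12] compared shrinkage priors at higher orders. We follow their approach to obtain the unrestricted baseline at the accuracy that we need. We also borrow the reduction to a scalar Bayes problem and the independent-blocks prior from [10]. To our knowledge, the minimax MSE under selective unbiasedness has not been determined before.

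### C. Organization and notations

Section II states the problem. Section III gives the general bound, and Section IV treats the sparse limit. Examples and conclusions follow in Sections V and VI. The proofs are in the appendices.

The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\phi_t(z)=\phi(z-t)$ and $\ell(y)=1/(1+e^{-y})$, and $\delta_t$ is the unit mass at $t$. Under $\mathrm E_t$, the variable $Z$ is $\mathcal N(t,1)$. For integrable $h\ge0$, the Fisher information is $I(h)=\int_{h>0}(h')^2/h$ if $h$ has a locally absolutely continuous version, and $I(h)=\infty$ otherwise.

## II. Estimation After Model Selection

We observe
$$\mathbf x=\mathbf A\boldsymbol\theta+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_L).\tag{1}$$
The known matrix $\mathbf A$ has unit-norm columns $\mathbf a_1,\dots,\mathbf a_M$. The vector $\boldsymbol\theta$ belongs to the set $\Theta_s$ of vectors with at most $s$ nonzero entries, where $1\le s<M$. We set $\sigma=1$; for general $\sigma$, every MSE below is multiplied by $\sigma^2$. When $\mathbf A^T\mathbf A=\mathbf I_M$, we write $\mathbf z=\mathbf A^T\mathbf x$.

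**Definition 1.** A *scheme* consists of a selected set $\hat\Lambda\subseteq\{1,\dots,M\}$, possibly empty, and an estimator $\hat{\boldsymbol\theta}$ with $\hat\theta_m=0$ for $m\notin\hat\Lambda$. Both are measurable functions of $\mathbf x$ and an independent uniform variable $U$.

Deterministic rules, which are the subject of [1], are included. If the columns are orthonormal and $L>M$, our constructions can also be made deterministic. Indeed, they use only $\mathbf z$ and $U$, and $U$ can be generated from the residual $\mathbf x-\mathbf A\mathbf z$.

**Definition 2** ([1]). A scheme is *selective-unbiased* if, for every $\Lambda$ and every $m\in\Lambda$,
$$\mathrm E_{\boldsymbol\theta}\big[(\hat\theta_m-\theta_m)\mathbf 1\{\hat\Lambda=\Lambda\}\big]=0,\qquad\forall\boldsymbol\theta\in\mathbb R^M.\tag{2}$$

Our constructions satisfy (2). Our lower bounds need only its consequence
$$\mathrm E_{\boldsymbol\theta}\big[(\hat\theta_m-\theta_m)\mathbf 1\{m\in\hat\Lambda\}\big]=0,\qquad\forall m,\ \forall\boldsymbol\theta\in\Theta_s.\tag{3}$$
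All the results therefore hold under either requirement.

We study the minimax MSE,
$$\inf\ \sup_{\boldsymbol\theta\in\Theta_s}\mathrm E_{\boldsymbol\theta}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2 .$$
It is denoted by $R_{\rm all}$ when the infimum runs over all schemes, and by $R_{\rm su}$ when it runs over selective-unbiased schemes. For orthonormal columns, $R_{\rm MSL}$ denotes the infimum over arbitrary rules followed by the maximum selected likelihood (MSL) estimator. This is the least squares estimator $\hat\theta_m=z_m\mathbf 1\{m\in\hat\Lambda\}$.

## III. A Bound for All Selection Rules

### A. Selective-unbiased estimators

Fix an index $m$ and values of the other entries, at most $s-1$ of them nonzero. Let $\theta_m=t$ vary, and put
$$Z=\mathbf a_m^T\Big(\mathbf x-\sum_{j\ne m}\mathbf a_j\theta_j\Big),\qquad V=\big((\mathbf I-\mathbf a_m\mathbf a_m^T)\mathbf w,\ U\big).$$
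Then $Z\sim\mathcal N(t,1)$ is independent of $V$, whose law does not depend on $t$. Moreover, $S=\mathbf 1\{m\in\hat\Lambda\}$ and $T=\hat\theta_m$ are fixed functions of $(Z,V)$. Define $p(z)=\mathrm E\,S(z,V)$ and $q(z)=\mathrm E\,T(z,V)$.

**Lemma 1.** *Under (3), $p$ has a locally absolutely continuous version, and*
$$q(z)=zp(z)-p'(z)\quad\text{a.e.},\tag{4}$$
$$\mathrm E_t(T-t)^2\ge r(t,p):=t^2\,\mathrm E_t[1-p(Z)]+I(p\phi_t).\tag{5}$$
*Conversely, let $\mathbf A^T\mathbf A=\mathbf I_M$, and let $p:\mathbb R\to[0,1]$ satisfy $r(t,p)<\infty$ for all $t$. Select the indices independently with probabilities $p(z_m)$, and set*
$$\hat\theta_m=z_m-p'(z_m)/p(z_m),\qquad m\in\hat\Lambda.\tag{6}$$
*This scheme satisfies (2), and its MSE is $\sum_m r(\theta_m,p)$.*

*Proof:* See Appendix A. ∎

Expanding the square and integrating by parts gives, for locally absolutely continuous $p$,
$$I(p\phi_t)=\mathrm E_t\Big[\big(2-(Z-t)^2\big)p(Z)+\frac{p'(Z)^2}{p(Z)}\Big].\tag{7}$$

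### B. The lower bound

Let $G$ be a finitely supported distribution on $\mathbb R$, and let $f=\int\phi_t\,dG(t)$. For $t\sim G$, let $\bar t(z)$ be the posterior mean of $t$ given $Z=z$, and let $\mathrm{mmse}(G)$ be its Bayes MSE. Define
$$B(G)=\mathrm{mmse}(G)+\inf_{0\le h\le f}\Big\{I(h)+\int\bar t^{\,2}(f-h)\Big\}.\tag{8}$$
Here $h$ represents the density of the selected observations. The term $I(h)$ is the cost of unbiasedness on them, and the integral is the cost of setting the others to zero.

**Theorem 1.** *Let $G(\{0\})=1-\varepsilon$ with $0<\varepsilon<1$, and let $K\sim\mathrm{Bin}(M,\varepsilon)$. For every $\mathbf A$ with unit-norm columns,*
$$R_{\rm su}\ge\frac{B(G)}{\varepsilon}\,\mathrm E[K\mid K\le s].\tag{9}$$

*Proof:* See Appendix B. ∎

### C. Tightness and the critical sparsity level

Define
$$\beta(\varepsilon)=\sup\{B(G):G(\{0\})\ge1-\varepsilon\},\qquad \varepsilon_*=\frac1{1+2e^{-3/2}},\tag{10}$$
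where $G$ is finitely supported.

**Theorem 2.** *Let $\mathbf A^T\mathbf A=\mathbf I_M$ and $0<\varepsilon<1$.*

1. *For all $M$ and $s$, $R_{\rm su}\le M\beta(s/M)$. If $M\to\infty$ and $s/M\to\varepsilon$, then $R_{\rm su}/M\to\beta(\varepsilon)$.*
2. *If $\varepsilon<\varepsilon_*$, then $\beta(\varepsilon)<1$. If $\varepsilon\ge\varepsilon_*$, then $\beta(\varepsilon)=1$.*

*Proof:* See Appendix C. ∎

Least squares without selection has MSE $M$. It is therefore asymptotically minimax among selective-unbiased schemes, even when 30% of the entries are known to vanish.

Unrestricted estimation has no such transition. Soft thresholding at a small level $\alpha$ has risk at most $1+\alpha^2$ everywhere, and $1-4\phi(0)\alpha+O(\alpha^2)$ at zero [10]. It thus gains a fixed fraction for every $\varepsilon<1$.

## IV. The Sparse Limit

### A. The constants

Let $N=2M/s\to\infty$. For large $N$, define $a>0$, $\mu$, $c$ and $\rho$ by
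$$\mu=\frac{2\Phi(a)}{\phi(a)},\qquad \frac{\mu^2}2+\mu a=\log N,\qquad c=\mu+a,\qquad\rho=\mu^2\Phi(a).\tag{11}$$
The solution is unique, because $\mu$ increases with $a\ge0$. We have $a\to\infty$, $a/\mu\to0$ and $\rho\sim c^2\sim2\log N$. In addition,
$$\mu\phi(a)\to2,\qquad N\phi(c)=\phi(a),\qquad\rho=\max_{t\ge0}t^2\Phi(c-t).\tag{12}$$
The last identity holds because $t^2\Phi(c-t)$ is log-concave and stationary at $t=\mu$. Up to $o(1)$, $c^2$ agrees with the squared threshold that Han [12] obtained for shrinkage priors.

Next, let $\Omega(u)=\sum_{n\ge2}d_nu^n$, where $d_2=1/4$ and
$$2nd_n=2(n-1)d_{n-1}+\sum_{i=2}^{n-2}d_id_{n-i},\qquad n\ge3.\tag{13}$$

**Lemma 2.** *The series converges on $[0,3/4]$, where $0\le\Omega(u)\le u^2$. On $(0,3/4)$ it satisfies*
$$2u(1-u)\Omega'(u)=u^2+\Omega(u)^2,\tag{14}$$
*and there is a unique $u_*\in(0,3/4)$ with $\Omega(u_*)=1-u_*$.*

*Proof:* See Appendix D. ∎

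Define
$$y_*=\log\frac{u_*}{1-u_*},\qquad\kappa=y_*-e^{-y_*}.\tag{15}$$
Summing the series numerically gives $u_*\approx0.7137$ and $\kappa\approx0.5123$.

Finally, let $\omega(y)=\Omega(\ell(y))$ for $y\le y_*$, and $\omega(y)=1-\ell(y)$ for $y\ge y_*$. This function is Lipschitz. Since $\ell'=\ell(1-\ell)$,
$$2\omega'-\omega^2=\begin{cases}\ell^2,&y<y_*,\\ \ell^2-1,&y>y_*.\end{cases}\tag{16}$$

### B. Randomized thresholding

The one step thresholding (OST) rule used in [1] has a discontinuous $p$. By Lemma 1, it admits no selective-unbiased estimator. We therefore perturb its threshold.

Let $Y$ have a positive, continuously differentiable distribution function $P$, and put $\psi=P'/P$. We call $P$ *regular* if $\mathrm EY^2<\infty$, $\psi\le1$, and $e^{-y}P(y)$ is bounded. Given independent copies $Y_m$ of $Y$, let
$$\hat\Lambda=\{m:|z_m|>c+Y_m/c\},\qquad \hat\theta_m=z_m-c\,\mathrm{sign}(z_m)\,\psi\big(c(|z_m|-c)\big),\quad m\in\hat\Lambda.\tag{17}$$
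Define
$$J_1=\int P\psi^2,\qquad J_0=\int e^{-y}P(1-\psi)^2,\qquad\Gamma(P)=\mathrm EY+J_1+J_0.\tag{18}$$

**Proposition 1.** *Let $\mathbf A^T\mathbf A=\mathbf I_M$, and let $P$ be regular with $J_0<\infty$. The scheme (17) satisfies (2). As $M/s\to\infty$, its worst-case MSE on $\Theta_s$ is at most $s(\rho+2\Gamma(P)+o(1))$. Moreover,*
$$P_*(y)=\exp\Big(-\int_y^\infty\big(1-\ell(v)-\omega(v)\big)\,dv\Big)$$
*is regular, and $\Gamma(P_*)=\kappa$.*

*Proof:* See Appendix E. ∎

### C. The minimax MSE

**Theorem 3.** *Let $\mathbf A^T\mathbf A=\mathbf I_M$ and $M/s\to\infty$, with $s\ge1$ bounded or unbounded. Then*
$$\begin{aligned}R_{\rm all}&=s(\rho+o(1)),\\ R_{\rm su}&=s(\rho+2\kappa+o(1)),\\ R_{\rm MSL}&=s(\rho+2+o(1)).\end{aligned}\tag{19}$$
*For arbitrary dictionaries with unit-norm columns, the inequality $R_{\rm su}\ge s(\rho+2\kappa-o(1))$ holds if $M/s\to\infty$ and $s/\log(M/s)\to\infty$.*

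*Proof:* See Appendix F. ∎

The lower bounds cover rules that use all the observations jointly. Hence the entrywise scheme (17), with $P=P_*$, is optimal up to $o(s)$.

## V. Examples

Both examples use orthonormal columns.

### A. Example 1 - The least favorable signal at the critical level

Appendix C shows that $B(G_*)=1$ for
$$G_*=(1-\varepsilon_*)\delta_0+\tfrac12\varepsilon_*\big(\delta_{\sqrt3}+\delta_{-\sqrt3}\big).$$
Thus, entries of amplitude $\sqrt3\,\sigma$ make selection useless at the critical level. Theorem 1 also gives the finite-sample bound $R_{\rm su}\ge\mathrm E[K\mid K\le s]/\varepsilon_*$, with $K\sim\mathrm{Bin}(M,\varepsilon_*)$.

### B. Example 2 - A closed-form scheme

Take $P(y)=\ell(y+\log2)$. Index $m$ is then selected with probability $p_m=\ell(c(|z_m|-c)+\log2)$, and the estimate is $z_m-c(1-p_m)\,\mathrm{sign}(z_m)$. Here $\mathrm EY=-\log2$, $J_1=1/2$ and $J_0=1$. By Proposition 1, the limiting excess per nonzero entry is at most $3-2\log2\approx1.61$. This is already below the value $2$ of the best MSL scheme.

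### C. Discussion

For orthonormal columns and $s/M\to0$, the unbiased selective CRB, optimized over rules, falls short of $R_{\rm su}$ by a factor of at least $(2-o(1))\log(M/s)$. In contrast, no bound valid for all rules can improve on (19) by a fixed multiple of $s$.

Theorem 3 is asymptotic, and $a$ grows only like $\sqrt{\log\log N}$. Its remainders may therefore decay slowly. We do not claim the same ordering of the schemes at any particular finite size.

## VI. Conclusion

For orthonormal dictionaries, known $s$ and $\sigma$, and randomized rules, we determined the asymptotic minimax MSE under selective unbiasedness. When at least a fraction $\varepsilon_*\approx0.691$ of the entries may be nonzero, the constraint removes the asymptotic benefit of sparsity. When $s/M\to0$, it costs about $1.025\sigma^2$ per nonzero entry, which is less than the cost of least squares after selection. Matching upper bounds for correlated dictionaries, and adaptation to an unknown $s$, remain open.

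## Appendix A: Proof of Lemma 1

Condition (3) gives
$$\int q\phi\,e^{tz}dz=t\int p\phi\,e^{tz}dz,\qquad t\in\mathbb R,$$
with absolutely convergent integrals. Both sides extend to entire functions of $t$. On the imaginary axis, uniqueness of the Fourier transform gives $(p\phi)'=-q\phi$ in the sense of distributions. Since $q\phi$ is integrable, $p\phi$ is absolutely continuous and (4) follows.

By coherence, the error on $\{S=0\}$ is $-t$. By the Cauchy-Schwarz inequality,
$$\mathrm E[S(T-t)^2\mid Z=z]\ge(q-tp)^2/p\qquad\text{where }p>0.$$
Since $(q-tp)\phi_t=-(p\phi_t)'$, integration gives (5).

For the scheme (6), this inequality is an equality. Also, $I(p\phi_t)<\infty$ implies that $(p\phi_t)'$ is integrable, so
$$\mathrm E_t[S(T-t)]=-\int(p\phi_t)'=0.$$
The entries are independent, so the left side of (2) is this expectation times a probability. ∎

## Appendix B: Proof of Theorem 1

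Let $h=pf$ and $g=z-p'/p$, and let $v(z)$ be the posterior variance. Since $\bar t=z+f'/f$, we have $g-\bar t=-h'/h$ where $p>0$. Conditioning on $Z$ gives
$$\begin{aligned}\int r(t,p)\,dG(t)&=\int f\big[v+(1-p)\bar t^{\,2}+p(g-\bar t)^2\big]\\&=\mathrm{mmse}(G)+\int\bar t^{\,2}(f-h)+I(h).\end{aligned}$$
Therefore,
$$B(G)=\inf_{0\le p\le1}\int r(t,p)\,dG(t).\tag{20}$$

Draw the entries of $\boldsymbol\theta$ independently from $G$. Consider the event that at most $s-1$ entries other than $\theta_m$ are nonzero. It is independent of $\theta_m$, and it implies $\boldsymbol\theta\in\Theta_s$. Conditioning on the other entries and using (5) and (20), we obtain
$$\begin{aligned}\mathrm E\big[\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\mathbf 1\{\boldsymbol\theta\in\Theta_s\}\big]&\ge MB(G)\Pr\big(\mathrm{Bin}(M-1,\varepsilon)\le s-1\big)\\&=\frac{B(G)}\varepsilon\,\mathrm E[K\mathbf 1\{K\le s\}].\end{aligned}$$
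The left side is at most the worst-case MSE times $\Pr(K\le s)$. ∎

## Appendix C: Proof of Theorem 2

Write $F_t(p)=(1-\varepsilon)r(0,p)+\varepsilon r(t,p)$.

**Upper bound.** Take $\varepsilon=s/M$. The set $\mathcal P=\{p\in L^\infty:0\le p\le1\}$ is convex and weak-* compact. Huber's characterization of Fisher information [13, Theorem 4.2], after optimizing the scale of the test function, reads
$$I(h)=\sup_{\xi\in C_c^1}\int(2\xi'-\xi^2)h .$$
Thus, each $F_t$ is convex and weak-* lower semicontinuous.

Fix a finite set $\mathcal T\ni0$. Let $\mathcal P_{\mathcal T}$ be the convex set on which all $F_t$, $t\in\mathcal T$, are finite. It contains $p\equiv1$. Put
$$v_0=\inf_{p\in\mathcal P_{\mathcal T}}\max_{t\in\mathcal T}F_t(p).$$
Separation in $\mathbb R^{\mathcal T}$ gives probability weights $\alpha_t$ with $\sum_t\alpha_tF_t\ge v_0$ on $\mathcal P_{\mathcal T}$. Mix them with the uniform weights in proportion $\eta>0$. The new weighted sum is at least $(1-\eta)v_0$ on $\mathcal P_{\mathcal T}$, and it is infinite elsewhere. By (20), $\beta(\varepsilon)\ge(1-\eta)v_0$, so $v_0\le\beta(\varepsilon)$.

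The compact sets $\{F_t\le\beta(\varepsilon)+\eta\}$, for $t\in\mathbb R$ and $\eta>0$, therefore have the finite intersection property. Let $p$ belong to all of them, and use the scheme (6). If $\Lambda$ has size $s$ and contains the support of $\boldsymbol\theta$, the MSE is
$$\frac Ms\sum_{m\in\Lambda}F_{\theta_m}(p)\le M\beta(\varepsilon).$$

**The limit.** By (20), $B$ is concave and takes values in $[0,1]$. Hence $\beta$ is concave, and so continuous on $(0,1)$. Suppose that $s/M\to\varepsilon$ and that $G$ has mass $\varepsilon'\in(0,\varepsilon)$ off zero. Then $\mathrm E[K\mid K\le s]/M\to\varepsilon'$, and (9) gives $\liminf R_{\rm su}/M\ge B(G)$. Continuity of $\beta$ completes part 1.

**The critical level.** By (5) and (7),
$$r(t,p)=1+\int\Big[(1-p)\big(t^2+(z-t)^2-2\big)+\frac{(p')^2}p\Big]\phi_t\,dz.\tag{21}$$
Take $G_*$ from Example 1, and note that $\varepsilon_*e^{-3/2}=(1-\varepsilon_*)/2$. Then
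$$\int\big(t^2+(z-t)^2-2\big)\phi_t(z)\,dG_*(t)=\tfrac12(1-\varepsilon_*)\phi(z)H(z),$$
where
$$\begin{aligned}H(z)&=2z^2-4+(4+z^2)\cosh(\sqrt3z)-2\sqrt3z\sinh(\sqrt3z)\\&=3z^2+\sum_{k\ge3}\frac{2(2k-3)(k-2)3^{k-1}}{(2k)!}z^{2k}\ \ge0.\end{aligned}$$
By (20) and (21), $B(G_*)=1$. Thus $\beta(\varepsilon)=1$ for $\varepsilon\ge\varepsilon_*$.

Now let $\varepsilon<\varepsilon_*$. Take $p=1-\alpha\chi$, where $\chi$ is a smooth probability density supported near zero and $\alpha>0$ is small. For fixed $\chi$, (21) gives, uniformly in $t$,
$$r(t,p)=1+\alpha k_\chi(t)+O(\alpha^2),\qquad k_\chi(t)=\int\chi\big(t^2+(z-t)^2-2\big)\phi_t\,dz.$$
As the support of $\chi$ shrinks, $k_\chi(t)\to2(t^2-1)\phi(t)$ uniformly in $t$. This limit equals $-2\phi(0)$ at zero, and its maximum is $4\phi(\sqrt3)$. The condition $\varepsilon<\varepsilon_*$ is equivalent to
$$-2(1-\varepsilon)\phi(0)+4\varepsilon\phi(\sqrt3)<0.$$
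Choosing first $\chi$ and then $\alpha$, we obtain $\beta(\varepsilon)\le\sup_tF_t(p)<1$. ∎

## Appendix D: Proof of Lemma 2

Recursion (13) is equation (14) for formal power series, and every $d_n$ is positive. The partial sums therefore satisfy
$$\Omega_{n+1}'\le\frac{u^2+\Omega_n^2}{2u(1-u)}.$$
If $\Omega_n\le u^2$ on $[0,3/4]$, then on this interval
$$\Omega_{n+1}(u)\le\int_0^u\frac{v+v^3}{2(1-v)}\,dv\le u^2.$$
For the last step, the integral divided by $u^2$ is increasing, and at $u=3/4$ the integral is $\log4-123/128<9/16$. Induction proves convergence and the bound, and (14) follows.

The first three coefficients are $1/4$, $1/6$ and $17/128$, so $\Omega(3/4)>1/4$. The increasing function $\Omega(u)+u$ thus takes the value $1$ exactly once in $(0,3/4)$. ∎

## Appendix E: Proof of Proposition 1

If $\mathrm EY^2<\infty$, Taylor's formula and dominated convergence give
$$c^2\,\mathrm E\,\Phi(b+Y/c)=c^2\Phi(b)+c\phi(b)\,\mathrm EY+o(1)\qquad\text{as }b,c\to\infty.\tag{22}$$
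Indeed, $\phi'$ is bounded and vanishes at infinity.

In this appendix, $t\ge0$, $b=c-t$, $\zeta=Z-t$ and $\Psi(t)=t^2\,\mathrm E\,\Phi(b+Y/c)$.

**Lemma 3.** *Let $\mathrm EY^2<\infty$ and $J\ge0$. Suppose that nonnegative functions $r_c$ satisfy the following as $c\to\infty$:*

- *(i) $\sqrt{r_c(t)}\le\sqrt{\Psi(t)}+o(c)$, uniformly in $t$;*
- *(ii) $r_c(t)\le\Psi(t)+Jc\phi(b)+o(1)$ along every sequence with $b\to\infty$.*

*Then $\sup_tr_c(t)\le\rho+2(\mathrm EY+J)+o(1)$.*

*Proof:* Take any sequence of values of $t$. By passing to subsequences, we may assume that either $b$ is bounded above or $b\to\infty$.

Suppose first that $b\le b_0$. Put $\zeta'=\zeta-Y/c$, with $Y$ independent of $\zeta$. Then $\Psi(t)=t^2\Pr(\zeta'<b)$, and $t<c-\zeta'$ on this event. Hence
$$\Psi(t)\le\mathrm E\big[(c-\zeta')^2\mathbf 1\{\zeta'<b_0\}\big]=c^2(\Phi(b_0)+o(1)).$$
Since $\rho\sim c^2$, (i) gives $r_c(t)-\rho\to-\infty$.

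Suppose next that $b\to\infty$, and put $C=\mathrm EY+J$. We have $0\le c-t^2/c\le2b$ and $b\phi(b)\to0$. Applying (22) to $Y$ and to the constant $C$, we obtain from (ii)
$$r_c(t)\le t^2\Phi(b+C/c)+o(1).$$
We may assume that $t/c$ converges. If the limit is below $1$, then again $r_c(t)-\rho\to-\infty$. Otherwise, put $t'=t-C/c$. Then $t^2=t'^2+2C+o(1)$ and $\Phi(c-t')\to1$. By (12),
$$t^2\Phi(b+C/c)=t^2\Phi(c-t')\le\rho+2C+o(1).\qquad∎$$

The scheme (17) is (6) with $p(z)=P(c(|z|-c))$. Since $|p'/p|\le c$, Lemma 1 gives (2). The risk $r(t,p)$ is even in $t$, so the worst-case MSE is at most
$$s\Big(\sup_{t\ge0}r(t,p)+\frac Ms\,r(0,p)\Big).\tag{23}$$

**Nonzero entries.** By (5) and (7),
$$r(t,p)\le\Psi(t)+2\,\mathrm E_tp+\mathrm E_t[(p')^2/p].$$
If $b\to\infty$, then $\mathrm E_tp\le\Pr(|\zeta|>b+Y/c)\to0$. Substituting $y=c(|z|-c)$ on each half-line gives
$$\mathrm E_t[(p')^2/p]\le c\int P\psi^2\big[\phi(b+y/c)+\phi(c+t+y/c)\big]dy.$$
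The right side is $O(c)$ uniformly in $t$. If $b\to\infty$, it equals $J_1c\phi(b)+o(1)$. This follows from the mean value theorem and dominated convergence, because $\int|y|P\psi^2\le\mathrm E|Y|$. Lemma 3 now gives
$$\sup_tr(t,p)\le\rho+2(\mathrm EY+J_1)+o(1).$$

**Zero entries.** For $z=c+y/c$, (12) gives $N\phi(z)=\phi(a)e^{-y-y^2/(2c^2)}$. Thus, any estimator with $\mathrm E[T^2\mid Z=z]$ even in $z$ satisfies
$$\frac Ms\,\mathrm E_0T^2=c\phi(a)\int_{-c^2}^\infty e^{-y-y^2/(2c^2)}\,\mathrm E\big[(T/c)^2\mid Z=c+y/c\big]dy,\tag{24}$$
where $c\phi(a)\to2$.

For (17), the conditional expectation is $P(1-\psi+y/c^2)^2$. Since $e^{-y}P$ is bounded,
$$\int e^{-y-y^2/(2c^2)}P\,\frac{y^2}{c^4}\,dy=O(1/c).$$
By Minkowski's inequality, (24) is at most $2J_0+o(1)$. Substitution in (23) proves the MSE bound.

**The distribution $P_*$.** Here $\psi=1-\ell-\omega$ lies in $[0,1]$ and vanishes for $y\ge y_*$. Also, $1-\psi=O(e^y)$ as $y\to-\infty$. Hence $P_*$ is regular, and
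$$\mathrm EY=y_*-\int_{-\infty}^{y_*}P_*.$$
Put $h=P_*/\ell$. This function is bounded and satisfies $h'=-\omega h$. For $y<y_*$, the identity $1+e^{-y}=1/\ell$ and (16) give
$$P_*\big[-1+\psi^2+e^{-y}(1-\psi)^2\big]=h(\omega^2-\ell^2)=-2(h\omega)'.$$
The product $h\omega$ vanishes at $-\infty$ and equals $e^{-y_*}$ at $y_*$. The region $y>y_*$ contributes $e^{-y_*}$ to $J_0$ and nothing to $J_1$. Therefore,
$$\Gamma(P_*)=y_*-2e^{-y_*}+e^{-y_*}=\kappa.\qquad∎$$

## Appendix F: Proof of Theorem 3

### Upper bounds

Proposition 1 gives the upper bound on $R_{\rm su}$. For the other two, we use (23) with the corresponding scalar risk.

For $R_{\rm MSL}$, take $T=Z\mathbf 1\{|Z|>c\}$. Its risk is at most $t^2\Phi(b)+\mathrm E[\zeta^2\mathbf 1\{|\zeta|>b\}]$, so Lemma 3 applies with $Y=0$ and $J=0$. Expression (24) tends to $2\int_0^\infty e^{-y}dy=2$. The total per nonzero entry is at most $\rho+2+o(1)$.

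For $R_{\rm all}$, select every index and take $T=Z\lambda$, where $\lambda=\ell(c(|Z|-c))$. Then
$$T-t=\zeta\lambda-t(1-\lambda).$$
Let $Y$ have survival function $(1-\ell)^2$, so that $\mathrm EY=-\int\ell(1-\ell)=-1$. We have $t^2\mathrm E_t(1-\lambda)^2\le\Psi(t)$, and Minkowski's inequality gives (i). If $b\to\infty$, then $\mathrm E_t[\zeta^2\lambda^2]\to0$ and
$$t\,\mathrm E_t\big[|\zeta|\lambda(1-\lambda)\big]\le\frac tc\int\ell'(y)\big[|\phi'(b+y/c)|+|\phi'(c+t+y/c)|\big]dy\to0.$$
Thus (ii) holds with $J=0$, and the largest scalar risk is at most $\rho-2+o(1)$. Expression (24) tends to $2\int e^{-y}\ell^2=2$. The total is at most $\rho+o(1)$.

### A scalar lower bound

**Lemma 4.** *Let $V$ be independent of $Z$, with a law that does not depend on $t$. Let $W=W(V)\ge0$ tend to $1$ in probability, with $\mu^2\Pr(W<\gamma)\to0$ for each $\gamma<1$. For any sequence of estimators $T=T(Z,V)$, put*
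$$D=\mathrm E_\mu(T-\mu)^2+N\,\mathrm E_0\big[WT^2\mathbf 1\{Z>0\}\big].$$
*Then the following hold as $N\to\infty$.*

1. *In all cases, $D\ge\rho-o(1)$.*
2. *If $T\in\{0,Z\}$, then $D\ge\rho+2-o(1)$.*
3. *If (4) holds for an indicator $S$ with $T=0$ on $\{S=0\}$, then $D\ge\rho+2\kappa-o(1)$.*

*Proof:* In this proof, put $y=\mu(z-c)$, $\tau=T/\mu$ and $\ell_W=1/(1+We^{-y})$. By (11), $N\phi(z)=e^{-y}\phi_\mu(z)$. Completing the square gives
$$D\ge\mu^2\int_0^\infty\phi_\mu(z)\,\mathrm E\Big[1-\ell_W+\frac{(\tau-\ell_W)^2}{\ell_W}\Big]dz,\tag{25}$$
where the expectation is over $V$.

Fix $\gamma\in(0,1)$, and let $Y_\gamma$ have distribution function $\ell(y-\log\gamma)$. On $\{W\ge\gamma\}$, we have $1-\ell_W\ge\Pr(Y_\gamma>y)$. By (12) and (22), the term $1-\ell_W$ contributes at least
$$\mu^2\mathrm E\,\Phi(a+Y_\gamma/\mu)-\mu^2\Pr(W<\gamma)-\mu^2\Phi(-\mu)=\rho+2\log\gamma+o(1).$$
Letting $\gamma\uparrow1$ shows that its contribution is at least $\rho-o(1)$. This proves claim 1.

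For fixed $k$, $\mu\phi(a+y/\mu)\to2$ and $z/\mu\to1$ uniformly on $|y|\le k$. The remaining term in (25) is therefore at least $(2-o(1))Q_k$, where
$$Q_k=\int_{-k}^k\mathrm E\,\frac{(\tau-\ell_W)^2}{\ell_W}\,dy.$$

For claim 2, $\tau\in\{0,z/\mu\}$. Taking the smaller of the two possible integrands and using bounded convergence, we obtain
$$\liminf Q_k\ge\int_{-k}^k\min\{\ell,(1-\ell)^2/\ell\}\,dy.$$
As $k\to\infty$, the substitution $u=\ell(y)$ shows that the right side tends to
$$\int_0^{1/2}\frac{du}{1-u}+\int_{1/2}^1\frac{1-u}{u^2}\,du=1.$$

For claim 3, let $\xi$ be Lipschitz and supported in $[-k,k]$, and put $\chi=\xi/\ell$. In the variable $y$, (4) reads
$$\mathrm E\tau=\frac z\mu\,\mathrm ES-\frac{d}{dy}\mathrm ES.$$
Multiplying by $\chi$ and integrating by parts gives
$$\int\mathrm E\big[S(\chi\tau-\chi-\chi')\big]dy=\int\chi\,(z/\mu-1)\,\mathrm ES\,dy=o(1).$$
Subtract twice the left side from $Q_k$. On $\{S=0\}$, the resulting integrand is $\ell_W$. On $\{S=1\}$, minimization over $\tau$ shows that it is at least
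$$2\chi'+2\chi(1-\ell_W)-\ell_W\chi^2.$$
At $W=1$, this expression equals $(2\xi'-\xi^2)/\ell$. Bounded convergence gives
$$\liminf Q_k\ge\int\frac{\min\{\ell^2,\ 2\xi'-\xi^2\}}{\ell}\,dy.\tag{26}$$

Take $\xi(y)=\omega(y)\min\{1,(k-|y|)_+\}$. By Lemma 2 and (16), $(|\omega|+|\omega'|)/\ell=O(e^{-|y|})$. Dominated convergence and (16) then show that, as $k\to\infty$, the right side of (26) tends to
$$\int_{-\infty}^{y_*}\ell\,dy-\int_{y_*}^\infty\frac{1-\ell^2}\ell\,dy=-\log(1-u_*)-\int_{u_*}^1\frac{1+u}{u^2}\,du=\kappa.\qquad∎$$

### Lower bounds for orthonormal columns

Form $s$ disjoint blocks of $n=\lfloor M/s\rfloor$ indices. Independently in each block, place one entry $\pm\mu$, with uniform sign and position. Set all other entries to zero.

Fix a block and an index $m$ in it, and condition on the parameters of the other blocks. Let $\mathrm E_t$ refer to $\theta_m=t$, with the rest of this block equal to zero. Exactly $s-1$ other entries are nonzero, so Lemma 1 applies under (3). By a change of measure, the conditional Bayes risk of entry $m$ is
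$$\frac1{2n}\Big(\mathrm E_\mu(T-\mu)^2+\mathrm E_{-\mu}(T+\mu)^2+N\,\mathrm E_0[WT^2]\Big),\tag{27}$$
where
$$W=\frac2N\sum_{j\ne m}e^{-\mu^2/2}\cosh(\mu z_j).$$
The sum runs over the block, and these $z_j$ are independent standard normal variables under $\mathrm E_t$.

To verify the conditions on $W$, note that
$$W\ge\tilde W:=\sum_{j\ne m}e^{\mu(|z_j|-c)}\mathbf 1\{|z_j|\le c-1\}.$$
We have $\mathrm EW=2(n-1)/N\le1$ and
$$\mathrm E\tilde W=\frac{2(n-1)}N\big(\Phi(a-1)-\Phi(-\mu)\big)\to1.$$
Each term of $\tilde W$ is at most $e^{-\mu}$, so $\mathrm{Var}\,\tilde W\le e^{-\mu}$. Chebyshev's inequality gives $\Pr(W<\gamma)=O(e^{-\mu})$ for each $\gamma<1$. Since $\mathrm E(W-\tilde W)\to0$, we also have $W\to1$ in probability.

The bracket in (27) is the sum of $D$ for $T(z,V)$ and $D$ for the reflected estimator $-T(-z,V)$. Reflection preserves the hypotheses of Lemma 4. That lemma holds for every sequence of estimators, so its remainders are uniform. Summing (27) over the $ns$ indices proves the three lower bounds in (19).

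### Lower bound for general dictionaries

Suppose that $s/\rho\to\infty$. Put $\eta=1-\sqrt{\rho/s}$, and define $\varepsilon$ by
$$\frac{1-\varepsilon}\varepsilon=\frac{\eta(M-s)}s.$$
Let $G=(1-\varepsilon)\delta_0+\frac\varepsilon2(\delta_\mu+\delta_{-\mu})$. With the constant $W=\eta(1-s/M)\to1$,
$$\frac1\varepsilon\int r(t,p)\,dG(t)=\tfrac12\big(r(\mu,p)+r(-\mu,p)+NWr(0,p)\big).$$
Whenever this is finite, the scalar estimator (6) has these risks and satisfies (4). Lemma 4 and (20) therefore give $B(G)/\varepsilon\ge\rho+2\kappa-o(1)$.

For $1\le k\le s$, we have $\Pr(K=k-1)\le\eta\Pr(K=k)$. Thus $e_s=\mathrm E[s-K\mid K\le s]$ satisfies $e_s\le\eta(e_s+1)$, which gives $e_s\le\sqrt{s/\rho}$. By Theorem 1,
$$R_{\rm su}\ge(\rho+2\kappa-o(1))\big(s-\sqrt{s/\rho}\big)=s(\rho+2\kappa-o(1)).\qquad∎$$
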